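\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{summary}[theorem]{Summary}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\def\R{{\mathbb R}} \def\T{{\mathbb T}}
\def\cA{{\mathcal A}} \def\cB{{\mathcal B}} \def\cE{{\mathcal E}}
\def\cF{{\mathcal F}} \def\cM{{\mathcal M}} \def\cN{{\mathcal N}}
\def\cT{{\mathcal T}} \def\cV{{\mathcal V}}

\begin{document}
\title{A fast Galerkin method for elliptic problems with quasiperiodic coefficients of high contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
The paper studies the Dirichlet problem for $-\dv(A\nabla u)=f$ in a convex domain, where $A$ and $f$ are quasiperiodic with a fixed number of phases. Both the period $\epsilon$ and the ratio $\kappa$ of the ellipticity constants may be very small. The data enter the estimates through one number $L$, which bounds $|\log\kappa|$, the relative rate of change of $A$, and the rate of change of $f$ with respect to the phases. For coefficients $\exp(\beta S)$ with a fixed Lipschitz profile $S$, one has $L=O(|\log\kappa|)$.

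In the first part, we prove that an explicit space of cut-off plane waves, of dimension polynomial in $L/\delta$, approximates $u$ with energy error $\delta$ relative to the solution for $f=1$. No scale separation, Diophantine condition, or relation between $\epsilon$ and $\kappa$ is required. For trigonometric loads, the same waves give guaranteed error bounds of the same accuracy.

The second part deals with complexity. On the cube, the approximation is computed in a number of bit operations polynomial in $L$, $1/\delta$ and $|\log\epsilon|$, and its QTT ranks are polynomial in $L/\delta$. Unless ${\rm P}={\rm PSPACE}$, no such algorithm exists for three-dimensional coefficients that are periodic in each of a bounded number of (possibly thin) boxes.
\end{abstract}

\section{Introduction}

Composites, porous rocks, and diffusion in a potential at low temperature lead to elliptic equations whose coefficients oscillate rapidly and also vary over many orders of magnitude. Such a problem has two small parameters: the period $\epsilon$, and the ratio $\kappa$ of the smallest to the largest eigenvalue of the coefficient matrix. Khoromskij and Repin \cite{KR15} proposed a method intended to solve quasiperiodic problems at a cost polylogarithmic in $1/\epsilon$. They singled out the case where both parameters are very small as the difficult one. In that case one needs (a) a trial space whose dimension depends only weakly on both parameters, (b) guaranteed error bounds that do not deteriorate with them, and (c) a solver whose total cost has the same weak dependence.

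We carry out (a)--(c) for the following class. Let $\Omega\subset(0,1)^d$ be an open convex set containing a ball of radius $r$. Consider the problem
\begin{equation}\label{pde}
-\dv(A\nabla u)=f\quad\text{in }\Omega,\qquad u\in H^1_0(\Omega),
\end{equation}
with
\begin{equation}\label{qp}
A(x)=\cA(Mx),\qquad f(x)=\cF(Mx).
\end{equation}
Here $\cA$ is a symmetric $d\times d$ matrix function and $\cF$ a real function on the torus $\T^n=\R^n/\mathbb Z^n$. The frequency matrix $M\in\R^{n\times d}$ is arbitrary, and $|M|$ plays the role of $1/\epsilon$. We agree that its first $d$ rows form the matrix $\frac14I$, which can always be arranged by adding $d$ variables. Slowly modulated coefficients and coefficients with several scales, $A(x,x/\epsilon_1,\dots,x/\epsilon_k)$, are of this form.

Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z^n$. We assume that, for some $L\ge1$ and all $\theta,\theta'$,
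\begin{equation}\label{hyp}
\begin{aligned}
&I\le\cA(\theta)\le e^LI,&\qquad&\cA(\theta)\le e^{L\|\theta-\theta'\|}\cA(\theta'),\\
&|\cF(\theta)|\le1,&&|\cF(\theta)-\cF(\theta')|\le L\|\theta-\theta'\|.
\end{aligned}
\end{equation}
The main example is the continuum model of high contrast \cite{Koz89,BP}, $\cA=e^{\beta S}I$, with a fixed nonconstant Lipschitz profile $S$, $\min S=0$, and $\beta\ge1$. There $L=O(|\log\kappa|)$. Two phases separated by transition layers of relative width $b$ can be described with $L=O(|\log\kappa|/b)$.

For a bounded open set $D$ we put $\|v\|_A^2=\int A\nabla v\cdot\nabla v\,dx$ and
\begin{equation}\label{J}
J(D)=\max_{v\in H^1_0(D)}\Bigl(2\int v\,dx-\|v\|_A^2\Bigr)
=\sup_{0\ne v\in H^1_0(D)}\frac{\|v\|_{L^1}^2}{\|v\|_A^2}.
\end{equation}
Thus $J(\Omega)^{1/2}$ is the energy norm of the solution for $f=1$, and it is the largest energy norm that occurs for $|f|\le1$. We measure errors against this number. If $f\ge f_{\min}>0$, then $\|u\|_A\ge f_{\min}J(\Omega)^{1/2}$, so these are relative errors.

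Homogenization describes (\ref{pde}) as $\epsilon\to0$. For quasiperiodic coefficients it goes back to Kozlov \cite{Koz78}, and quantitative estimates for arbitrary frequencies at fixed ellipticity were obtained recently in \cite{NZ,NWXZ}. If $\kappa$ tends to zero together with $\epsilon$, the limit depends on the relation between them \cite{ADH}. For random media, homogenization is now known to set in at a scale polynomial in the contrast \cite{AKL}. Numerical upscaling can be made robust in the contrast under suitable assumptions \cite{PS}, but it works on a mesh that resolves the oscillations.

Methods that avoid such a mesh have been analysed at fixed contrast. They include generalized finite elements for periodic media \cite{MBS}, the projection method for quasiperiodic media \cite{JLZZ}, and methods based on the quantized tensor train (QTT) format \cite{Kh}. In \cite{KR15,KR17} the last approach is combined with an iteration generated by a simplified operator. If that operator is the Laplacian, the contraction factor is $(1-\kappa)/(1+\kappa)$. Rank bounds for separated scales and analytic data are proved in \cite{KORS}, and stable solvers are developed in \cite{BK,JER}. We know of no earlier method for (\ref{pde}) in dimension $d\ge2$ whose cost is proved to be polylogarithmic in both $1/\epsilon$ and $1/\kappa$.

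Our trial space is simple. Let $\cT_K$ be the space of real trigonometric polynomials on $\T^n$ of degree at most $K$ in each variable. Fix a Lipschitz function $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le dK$, which vanishes outside $\Omega$ and equals one at points of $\Omega$ farther than $1/K$ from $\partial\Omega$. Set
\begin{equation}\label{XK}
X_K=\{\chi(x)P(Mx):\ P\in\cT_K\},\qquad \dim X_K\le(2K+1)^n.
\end{equation}
This space does not depend on $\cA$ or $\cF$. We prove that the Galerkin solution $u_K\in X_K$ satisfies
\begin{equation}\label{main}
\|u-u_K\|_A\le\delta\,J(\Omega)^{1/2}\qquad\text{whenever}\quad K\ge C(L/\delta)^p,
\end{equation}
with $C$ and $p$ independent of $M$ (Theorem \ref{thG}). Theorem \ref{thE} provides matching error bounds for trigonometric loads. Theorem \ref{thC} gives an algorithm on the cube whose bit complexity is polynomial in $L$, $1/\delta$ and $\log(2+|M|)$. Theorem \ref{thH} shows that the continuity in (\ref{hyp}) cannot simply be dropped: for piecewise periodic coefficients in three dimensions, even a rough approximation of $J(\Omega)$ is PSPACE-hard.

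These results have limits. The exponent $p$ is large, and we make no claim about practical performance. The cost is polynomial, not logarithmic, in $1/\delta$. The dependence on $\kappa$ is polylogarithmic only when $L$ is, which excludes sharp interfaces and coefficients such as $c+\sin(x/\epsilon)$ with $c\downarrow1$.

The argument has two parts. First, we replace the boundary condition by an absorbing wall, as in the fictitious domain method \cite{MKM}, and lift the equation to the torus, as in \cite{Koz78}. Complex translations of the phases, a standard device (cf.\ \cite{KMS}), then show that Fourier coefficients decay at a rate governed by $L$. Second, we must justify the wall. It displaces the boundary by a distance that may contain exponentially many periods, and the usual estimates of this error contain the contrast. The main new step is a stability estimate for such displacements whose constants are polynomial in $L$, for all frequencies. Its proof combines the pigeonhole principle, which produces almost periods (as also in \cite{NZ}), with the repetition of a segment of a path, familiar from the pumping lemma for automata.

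Section 2 proves (\ref{main}), and Section 3 treats error control. Section 4 describes the computational scheme, and Section 5 contains the hardness result. In Sections 2--4, the constants $C,c>0$ depend only on $n,d,r$, and the exponents $p$ only on $n,d$. They may change from line to line.

\section{The Galerkin method}

\subsection{Estimates of the energy}\label{s21}

Let $D$ be an open convex set that contains a ball of radius $r$ and lies in the concentric ball of radius $R=\sqrt d+1$. In this subsection and the next we place the origin at the common centre, so that $B_r\subset D\subset B_R$. By (\ref{hyp}),
\begin{equation}\label{Jtriv}
ce^{-L}\le J(D)\le C.
\end{equation}
Our first aim is to show that a small enlargement of $D$ increases $J$ by at most a power of $L$.

Call $h\in\R^d$ an \emph{$\omega$-period} if $e^{-\omega}A(x)\le A(x+h)\le e^{\omega}A(x)$ for all $x\in\R^d$. Cut $\T^n$ into $N_\omega=\lceil\sqrt nL/\omega\rceil^n$ equal cubes. Put two points of $\R^d$ in the same \emph{class} if their images under $M$ lie in the same cube. By (\ref{hyp}), the difference of two points of one class is an $\omega$-period. Two of the points $0,\xi,\dots,N_\omega\xi$ always share a class, and hence
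\begin{equation}\label{pig}
\text{for every $\xi\in\R^d$, one of $\xi,2\xi,\dots,N_\omega\xi$ is an $\omega$-period.}
\end{equation}

In this subsection $\omega=1$ and $N=N_1$. Define the length of a path $\gamma$ by
\[
\ell(\gamma)=\int(A^{-1}(\gamma)\dot\gamma\cdot\dot\gamma)^{1/2}.
\]
Translation by a $1$-period multiplies lengths by less than $2$. Let $\dist_A$ be the corresponding distance, and define the inradius
\[
\rho(D)=\sup_{x\in D}\dist_A(x,\R^d\setminus D).
\]
Put
\[
t=\frac{r}{40RN^2},\qquad\tau=\frac{rt}2,\qquad D_\lambda=(1+\lambda)D.
\]
By convexity, $D_\lambda+B_\tau\subset D_{\lambda+t/2}$ for $\lambda>-1$.

\emph{Step 1: comparison of inradii.} We claim that
\begin{equation}\label{rho}
\rho(D_t)\le6\rho(D_{-t}).
\end{equation}
Let $x\in D_t$. By (\ref{pig}), there is $\sigma\in[4t,4Nt]$ such that $\sigma x$ is a $1$-period. The point $y=(1-\sigma)x$ lies in $D_{-t}$. Take a path $\gamma_0$ from $y$ to a point $z\in\partial D_{-t}$. It suffices to find a path of length at most $6\ell(\gamma_0)$ from $x$ to the complement of $D_t$.

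Let $\nu$ be the outer unit normal of a supporting hyperplane at $z$, and let $H=\sup_{x'\in D}x'\cdot\nu\in[r,R]$. Then $z\cdot\nu=(1-t)H$, and every point $x'$ with $x'\cdot\nu\ge(1+t)H$ lies outside $D_t$. The path $\gamma=\gamma_0+\sigma x$ leads from $x$ to $z'=z+\sigma x$ and has length at most $2\ell(\gamma_0)$. If $x\cdot\nu\ge H/2$, then $z'\cdot\nu\ge(1+t)H$, and we are done.

If $x\cdot\nu<H/2$, then
\[
(z'-x)\cdot\nu=(1-t)H-(1-\sigma)\,x\cdot\nu\ge H/4.
\]
For $j=0,\dots,N$, let $x_j$ be the first point of $\gamma$ with $(x_j-x)\cdot\nu=jH/(4N)$. Two of these points, $x_i$ and $x_j$ with $i<j$, share a class. So $h=x_j-x_i$ is a $1$-period with $h\cdot\nu\ge H/(4N)$. Follow $\gamma$ up to $x_j$, and continue along the translate by $h$ of the part of $\gamma$ that starts at $x_i$. This path has length at most $3\ell(\gamma)$ and ends at $z'+h$. By the choice of $t$,
\[
(z'+h)\cdot\nu\ge(1-t)H-8NtR+\frac H{4N}\ge(1+t)H.
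\]
This proves (\ref{rho}).

\emph{Step 2: upper bound for $J$.} Split $D_{t/2}$ into at most $CN\tau^{-d}$ Borel sets $Z$, each of diameter less than $\tau$ and contained in one class. Fix $x\in Z$ and a path $\gamma$ from $x$ to the complement of $D_t$ with $\ell(\gamma)\le2\rho(D_t)$. For $y\in Z$, the vector $y-x$ is a $1$-period, and $\gamma+y-x$ ends outside $D_{t/2}$. Hence every $v\in C_c^\infty(D_{t/2})$ satisfies
\[
|v(y)|\le2\int_\gamma|A^{1/2}\nabla v|(\gamma+y-x)\,d\ell .
\]
Minkowski's inequality gives $\|v\|_{L^2(Z)}\le4\rho(D_t)\|v\|_A$. Summing the squares over $Z$ and using (\ref{J}), we obtain
\begin{equation}\label{up}
J(D_{t/2})\le CN\tau^{-d}\rho(D_t)^2.
\end{equation}

\emph{Step 3: lower bound for $J$.} The function $v(x)=\dist_A(x,\R^d\setminus D)$ belongs to $H^1_0(D)$, and $A\nabla v\cdot\nabla v\le1$ almost everywhere. Choose $x\in D_{-t}$ with $\dist_A(x,\R^d\setminus D_{-t})\ge\rho(D_{-t})/2$.

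Some class meets $B_\tau$ in a set $Z$ of measure at least $|B_\tau|/N$. Fix $z_0\in Z$. Each $h\in Z-z_0$ is a $1$-period with $D_{-t}+h\subset D$. A path from $x+h$ to the complement of $D$, translated by $-h$, therefore leads from $x$ to the complement of $D_{-t}$. It follows that $v(x+h)\ge\rho(D_{-t})/4$. Inserting $v$ in (\ref{J}) gives
\begin{equation}\label{low}
J(D)^{1/2}\ge cN^{-1}\tau^d\rho(D_{-t}).
\end{equation}

Since $N\le CL^n$ and $\tau\ge cL^{-2n}$, the estimates (\ref{rho})--(\ref{low}) yield the following result.

\begin{lemma}\label{l1}
Put $\Lambda=CL^{n(6d+3)}$. For every $M$,
\[
J(D+B_\tau)\le\Lambda J(D),\qquad
\Lambda^{-1}\rho(D)^2\le J(D)\le\Lambda\rho(D)^2 .
\]
\end{lemma}

\subsection{Variation of the boundary}

Next we show that a much smaller displacement of the boundary hardly changes $J$. Write $D^{-s}=\{x\in D:\dist(x,\partial D)>s\}$.

For bounded open sets $U_1,U_2$ we have
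\begin{equation}\label{super}
J(U_1)+J(U_2)\le J(U_1\cup U_2)+J(U_1\cap U_2).
\end{equation}
Indeed, let $v_1,v_2\ge0$ be the maximizers in (\ref{J}) for $U_1,U_2$. Then $\max(v_1,v_2)$ and $\min(v_1,v_2)$ are admissible for the union and the intersection, and the two values of the functional have the same sum as before. This is the classical argument for capacities \cite{Ch}.

Let $0<\omega\le1$, $l=\lceil1/\omega\rceil$, and $s_0=\tau/(2lN_\omega)$. By (\ref{pig}), each coordinate axis contains an $\omega$-period $h_i$ with $s_0\le|h_i|\le N_\omega s_0$. Let $h$ be one of the $2d$ vectors $\pm h_i$, and put
\[
U_j=D+\{\lambda h:0\le\lambda\le j\},\qquad j=0,\dots,l.
\]
All these sets lie in $D+B_\tau$. For $j\ge1$ we have $D\cup(U_{j-1}+h)\subset U_j$ and, by convexity, $D\cap(U_{j-1}+h)\subset D\cap(D+h)$. Moreover, $J(U_{j-1}+h)\ge e^{-\omega}J(U_{j-1})$ because $h$ is an $\omega$-period. Thus (\ref{super}) gives
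\[
J(D)-J(D\cap(D+h))\le J(U_j)-J(U_{j-1})+\omega J(U_l).
\]
We average over $j=1,\dots,l$ and apply Lemma \ref{l1}:
\[
J(D)-J(D\cap(D+h))\le2\omega J(U_l)\le2\omega\Lambda J(D).
\]

By (\ref{super}), the quantity $J(D)-J(U)$ is subadditive under intersections of open sets $U\subset D$. The intersection $U$ of the $2d$ sets $D\cap(D\pm h_i)$ therefore satisfies
\[
J(D)-J(U)\le4d\omega\Lambda J(D).
\]
If $x\in U$, then $D$ contains the points $x\pm h_i$, and hence the closed ball of radius $s_0/\sqrt d$ about $x$. So $U\subset D^{-2s}$ with $2s=s_0/\sqrt d$.

It remains to pass to a general load. Let $U\subset D$ be open, and let $w_g$ be the difference of the solutions in $D$ and in $U$ with right-hand side $g$. By the maximum principle, $w_g\ge0$ if $g\ge0$. By linearity, $|w_g|\le w_1$ if $|g|\le1$. Galerkin orthogonality then gives
\[
\|w_g\|_A^2=\int gw_g\,dx\le\int w_1\,dx=J(D)-J(U).
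\]
Denote by $u_U$ the solution of (\ref{pde}) in $U$, extended by zero. With $\omega=\eta/(4d\Lambda)$ we arrive at the stability estimate.

\begin{lemma}\label{l2}
For every $\eta\in(0,\frac12]$ there is $s\in[c(\eta/L)^p,\frac14]$, depending only on $\eta,L,n,d,r$, such that
\[
\|u_D-u_{D^{-2s}}\|_A^2\le J(D)-J(D^{-2s})\le\eta J(D)
\]
for all $M$ and all convex sets $D$ as in Section \ref{s21}.
\end{lemma}

\subsection{Simplified coefficients}

We replace the data by trigonometric polynomials with small \emph{relative} error, using the kernel of de la Vall\'ee Poussin. Let $k_m(t)=\alpha_m\cos^{2m}\pi t$, where $\alpha_m^{-1}=(m+1)4^{-m}\binom{2m}m\ge\sqrt m/2$. Since $k_m$ has degree $m$, we have $\sum_{j=0}^mk_m(t-\frac j{m+1})=1$ for all complex $t$. Define
\[
(S_m\cB)(\theta)=\sum_y\cB(y)\prod_{j=1}^nk_m(\theta_j-y_j),
\]
where $y$ runs over the uniform grid of $(m+1)^n$ points in $\T^n$. The operator $S_m$ is positive and preserves constants.

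For real $t,\xi$ we have $|\cos\pi(t+i\xi)|^2=1-\sin^2\pi t+\sinh^2\pi\xi$. Hence
\[
|k_m(t+i\xi)|\le Cm^{-1/2}e^{-4m\|t\|^2}\qquad\text{for }|\xi|\le m^{-1/2}.
\]
Let $\cB$ be a symmetric positive definite matrix function with
\begin{equation}\label{loglip}
\cB(\theta)\le e^{Q\|\theta-\theta'\|}\cB(\theta'),
\end{equation}
and let $m\ge Q^2$. With $\varrho_y=\sqrt m\,\|\theta-y\|$, we have
\[
|\cB(\theta)^{-1/2}\cB(y)\cB(\theta)^{-1/2}-I|\le e^{Q\|\theta-y\|}-1\le Qm^{-1/2}\varrho_ye^{\varrho_y}.
\]
For $j\ge1$, at most $C(j\sqrt m)^n$ grid points satisfy $\varrho_y\le j$. Therefore $m^{-n/2}\sum_y\varrho_ye^{\varrho_y-4\varrho_y^2}\le C$. The same sum controls the error for $\cF$, and we have proved the following.

\begin{lemma}\label{l3}
There is $C_0=C_0(n)\ge1$ such that, if (\ref{loglip}) holds and $m\ge Q^2$, then for all $\theta,\xi\in\R^n$ with $|\xi|\le m^{-1/2}$,
\begin{gather*}
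|\cB(\theta)^{-1/2}(S_m\cB)(\theta+i\xi)\,\cB(\theta)^{-1/2}-I|\le C_0Qm^{-1/2},\\
|(S_m\cF)(\theta+i\xi)-\cF(\theta)|\le C_0Lm^{-1/2}.
\end{gather*}
\end{lemma}

\subsection{The problem on the torus}\label{s24}

Fix $\eta\in(0,\frac12]$ and take $s$ from Lemma \ref{l2}. For an integer $K$ put
\[
\mu=(e^LK)^8,\qquad Q=\frac{16\log\mu}s,\qquad
m=\lceil(C_0Q/\eta)^2\rceil,\qquad\sigma=m^{-1/2}.
\]
We have $m\le C(L+\log K)^2(s\eta)^{-2}$. So, if $K\ge C(L/\eta)^p$ with suitable $C$ and $p$, then
\begin{equation}\label{Kcond}
K\ge\max\{1/s,\,1/\eta,\,m\},\qquad\mu^6K^n\le e^{\sqrt K}.
\end{equation}
We assume (\ref{Kcond}) from now on.

Let $D$ be either $\Omega$ or $\Omega+B_{2s}$, and write $D'=D^{-2s}$ and $J=J(D)$. On the cube $[-\frac32,\frac52]^d$ define the wall potential
\[
V(x)=\mu^{4\min\{1,\,\dist(x,D')/s\}-1},
\]
and extend it with period $4$. In this cube, $V=\mu^{-1}$ on $D'$ and $V=\mu^3$ outside $D^{-s}$. By our convention on the first rows of $M$, we can write $V(x)=\cV(Mx)$. The matrix $\cB=\diag(\cA,\cV)$ satisfies (\ref{loglip}) and $\mu^{-1}I\le\cB\le\mu^3I$. Put
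\[
\cB_0=S_m\cB=\diag(\cA_0,\cV_0).
\]
By Lemma \ref{l3}, $(1-\eta)\cB\le\cB_0\le(1+\eta)\cB$.

If $\cF$ is a trigonometric polynomial of degree at most $L$, we may take $\cF_0=\cF$. In general we take $\cF_0=S_m\cF$. In both cases $|\cF_0|\le1$ and $|\cF-\cF_0|\le\eta$. Also $\|\cF_0(\cdot+z)\|_{L^2(\T^n)}\le C$ for $|{\rm Im}\,z|\le\sigma$; in the first case this follows from Parseval's identity and $\sigma\le1/L$. The letters $A_0,V_0,f_0$ denote the values of $\cA_0,\cV_0,\cF_0$ at $\theta=Mx$.

Let $\partial=M^{\top}\nabla_\theta$, and let $\mathcal H$ be the Hilbert space of complex functions $W$ with $(\partial W,W)\in L^2(\T^n)$. For $z\in\mathbb C^n$ with $|{\rm Im}\,z|\le\sigma$, we seek $W_z\in\mathcal H$ such that
\[
\int_{\T^n}\cB_0(\theta+z)(\partial W_z,W_z)\cdot\overline{(\partial\Phi,\Phi)}\,d\theta
=\int_{\T^n}\cF_0(\theta+z)\overline\Phi\,d\theta\qquad\forall\,\Phi\in\mathcal H.
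\]
By Lemma \ref{l3}, the form is bounded by $2\mu^3$, and its real part is coercive with constant $1/(2\mu)$. It depends holomorphically on $z$. Hence $W_z$ exists, is holomorphic in $z$ inside the strip, and satisfies $\|W_z\|_{\mathcal H}\le C\mu$.

The function $W=W_0$ is real. For real $z$, uniqueness gives $W_z=W(\cdot+z)$. By analytic continuation, the $k$-th Fourier coefficient of $W_z$ equals $\widehat W(k)e^{2\pi ik\cdot z}$ throughout the strip. The same reasoning applies to
\[
\partial W,\qquad Y=\cA_0\partial W,\qquad\partial\cdot Y=\cV_0W-\cF_0,
\]
whose continuations have $L^2$ norms at most $C\mu^4$. Letting $z\to-i\sigma k/|k|$, we see that the $k$-th Fourier coefficients of all four functions are bounded by $C\mu^4e^{-2\pi\sigma|k|}$. This bound does not involve $M$.

Let $W^K$ and $Y^K$ be the Fourier sums over $|k|_\infty\le K$. Since $\sigma\ge K^{-1/2}$, we have $\sum_{|k|_\infty>K}e^{-2\pi\sigma|k|}\le CK^ne^{-\sqrt K}$. Now (\ref{Kcond}) implies that, uniformly on $\T^n$,
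\begin{equation}\label{tail}
|W-W^K|+|\partial(W-W^K)|+|Y-Y^K|+|\partial\cdot(Y-Y^K)|\le C\mu^{-2}.
\end{equation}
We also record that
\begin{equation}\label{coef}
\|W^K\|_{L^2(\T^n)}+\|Y^K\|_{L^2(\T^n)}\le Ce^{\sqrt K}.
\end{equation}

In particular, $W$ is smooth and solves $-\partial\cdot(\cA_0\partial W)+\cV_0W=\cF_0$ pointwise. Evaluating this equation at the extrema of $W$, and using $\cV_0\ge\mu^{-1}$, gives $|W|\le\mu$. The function $w(x)=W(Mx)$ therefore satisfies
\begin{equation}\label{weq}
-\dv(A_0\nabla w)+V_0w=f_0\quad\text{in }\R^d,\qquad|w|\le\mu.
\end{equation}

\subsection{Convergence}\label{s25}

For $v\in H^1_0(D)$ define
\[
\cE(v)=2\int fv\,dx-\|v\|_A^2,\qquad
\cE_0(v)=\int(2f_0v-A_0\nabla v\cdot\nabla v)\,dx.
\]
Then $\|u_D-v\|_A^2=\cE(u_D)-\cE(v)$. By (\ref{J}),
\begin{equation}\label{pert}
|\cE(v)-\cE_0(v)|\le\eta\bigl(2J^{1/2}\|v\|_A+\|v\|_A^2\bigr).
\end{equation}
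Let $b(v,\varphi)=\int(A_0\nabla v\cdot\nabla\varphi+V_0v\varphi)\,dx$. For a compactly supported Lipschitz function $\psi$, testing (\ref{weq}) with $\psi^2w$ gives
\begin{equation}\label{ims}
b(\psi w,\psi w)=\int(f_0\psi^2w+w^2A_0\nabla\psi\cdot\nabla\psi)\,dx.
\end{equation}

First take $\psi=(1-\dist(x,D))_+$. Then $\int_DV_0w^2\,dx\le Ce^L\mu^2$. Since $V_0\ge\mu^3/2$ on $D\setminus D^{-s}$, it follows that
\[
\int_{D\setminus D^{-s}}w^2\,dx\le Ce^L/\mu.
\]

Now take $\psi=\chi$, a cutoff for $D$ with the properties listed before (\ref{XK}), and put $v=\chi w$. We have $\chi=1$ on $D^{-s}$. So (\ref{ims}) reads $b(v,v)=\int f_0v\,dx+E$, where
\[
|E|\le C(e^L/\mu)^{1/2}+Ce^{2L}K^2/\mu\le Ce^{-L}/K\le C\eta J.
\]
The last inequality uses (\ref{Jtriv}). Since $\int f_0v\,dx\le J^{1/2}\|v\|_A$ and $\|v\|_A^2\le2b(v,v)$, we deduce that
\begin{equation}\label{bvv}
\|v\|_A^2+b(v,v)\le CJ.
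\end{equation}

Let $\varphi=u_{D'}$. Then $\|\varphi\|_A^2\le J$, and $\int V_0\varphi^2\,dx\le CJ/\mu$ because $V_0\le2/\mu$ on $D'$. As $v=w$ on $D'$, equation (\ref{weq}) gives $b(v,\varphi)=\int f_0\varphi\,dx$. Therefore
\begin{align*}
\cE_0(v)&\ge2\int f_0v\,dx-b(v,v)=b(v,v)-2E\\
&\ge2b(v,\varphi)-b(\varphi,\varphi)-2E\ \ge\ \cE_0(\varphi)-C\eta J.
\end{align*}
By (\ref{pert}) and (\ref{bvv}), also $\cE(v)\ge\cE(\varphi)-C\eta J$. Lemma \ref{l2} now yields
\begin{equation}\label{close}
\|u_D-\chi w\|_A^2\le\|u_D-\varphi\|_A^2+C\eta J\le C\eta J.
\end{equation}

Finally, let $D=\Omega$ and $v_*(x)=\chi(x)W^K(Mx)\in X_K$. By (\ref{tail}), $\|\chi w-v_*\|_A^2\le Ce^LK^2\mu^{-4}\le C\eta J$. Hence
\begin{equation}\label{vstar}
\|u-v_*\|_A^2\le C\eta J(\Omega).
\end{equation}
The Galerkin solution is the best approximation in $X_K$. Taking $\eta=c\delta^2$, we obtain the main result.

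\begin{theorem}\label{thG}
Let $\Omega\subset(0,1)^d$ be an open convex set containing a ball of radius $r$, and let the data satisfy (\ref{qp}) and (\ref{hyp}). There are $C=C(n,d,r)$ and $p=p(n,d)$ such that, for every frequency matrix $M$, every $\delta\in(0,1)$ and every $K\ge C(L/\delta)^p$, the Galerkin solution $u_K\in X_K$ of (\ref{pde}) satisfies
\[
\|u-u_K\|_A\le\delta\,J(\Omega)^{1/2}.
\]
\end{theorem}

\section{Error control}

We use the functional error majorant (see \cite{Re}). Let $v\in H^1_0(\Omega)$ and $y\in H(\Omega,\dv)$. Integration by parts gives
\[
\|u-v\|_A^2=\int_\Omega\bigl((f+\dv y)(u-v)+(y-A\nabla v)\cdot\nabla(u-v)\bigr)dx .
\]
Put $\|y\|_*^2=\int_\Omega A^{-1}y\cdot y\,dx$ and $C_\Omega=1/(\pi\sqrt d)$. Since $A\ge I$, the Friedrichs inequality implies
\begin{equation}\label{maj}
\|u-v\|_A\le\cM(v,y):=\|A\nabla v-y\|_*+C_\Omega\|\dv y+f\|_{L^2(\Omega)}.
\end{equation}
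At high contrast, $J(\Omega)$ may be as small as $e^{-L}$. The bound is then useful only if $y$ is equilibrated with exponential accuracy. Such a flux is obtained by placing the wall outside $\Omega$.

Assume that $\cF$ is a trigonometric polynomial of degree at most $L$, and take $f_0=f$. Apply Sections \ref{s24} and \ref{s25} with $D=\Omega+B_{2s}$. By convexity $D'=\Omega$, so $\varphi=u$, and Lemma \ref{l2} gives $J\le2J(\Omega)$. On $\Omega$ we have $\chi w=w$. From (\ref{close}), (\ref{bvv}) and Lemma \ref{l2} we get
\[
\|A_0\nabla w-A\nabla u\|_*\le\eta\|\chi w\|_A+\|\chi w-u\|_A\le C\bigl(\eta J(\Omega)\bigr)^{1/2}.
\]
By (\ref{weq}) and (\ref{bvv}), the residual satisfies
\[
\|\dv(A_0\nabla w)+f\|^2_{L^2(\Omega)}=\int_\Omega V_0^2w^2\,dx\le\frac2\mu\,b(\chi w,\chi w)\le C\eta J(\Omega).
\]
In view of (\ref{tail}), both estimates remain valid when $A_0\nabla w$ is replaced by $y_*(x)=Y^K(Mx)$. Thus
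\begin{equation}\label{ystar}
\cM(u,y_*)^2\le C\eta J(\Omega).
\end{equation}
Since $\cM(v,y)\le\|u-v\|_A+\cM(u,y)$, we obtain two-sided bounds.

\begin{theorem}\label{thE}
Under the assumptions of Theorem \ref{thG}, let $\cF$ be a trigonometric polynomial of degree at most $L$. If $K\ge C(L/\delta)^p$, there is a flux $y_*$, whose components are elements of $\cT_K$ evaluated at $Mx$, such that
\[
\cM(v,y_*)-\delta J(\Omega)^{1/2}\le\|u-v\|_A\le\cM(v,y_*)\qquad\forall\,v\in H^1_0(\Omega).
\]
\end{theorem}

\section{Computational scheme with polylogarithmic complexity}

\subsection{The discrete system}

Let $\Omega=(0,1)^d$ and $\chi(x)=\prod_{i=1}^d\min\{1,Kx_i,K(1-x_i)\}$. We assume that $L$ is known. We also assume that the entries of $M$, and the values of $\cA$ and $\cF$ at rational points, can be read to any requested number of bits.

Take $\eta=c\delta^2$ and the least $K\ge C(L/\eta)^p$. Compute $\cA_0$ and $\cF_0$ from $(m+1)^n$ samples. For a coefficient vector ${\bf c}$ in the real orthonormal Fourier basis of $\cT_K$, let $v_{\bf c}$ be the corresponding element of $X_K$. Resonances among the frequencies may make the stiffness matrix singular. We therefore maximize the regularized functional
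\begin{equation}\label{reg}
\cE_0(v_{\bf c})-e^{-K}|{\bf c}|^2 .
\end{equation}

Let $v$ be the resulting function. Then $\cE_0(v)\ge0$, so $\|v\|_A^2\le CJ(\Omega)$. Compare $v$ with $v_*$ from (\ref{vstar}). By (\ref{coef}), (\ref{Kcond}) and (\ref{Jtriv}), the penalty term for $v_*$ is at most $Ce^{2\sqrt K-K}\le C\eta J(\Omega)$. Using (\ref{pert}) twice, we find that $\cE(v)\ge\cE(v_*)-C\eta J(\Omega)$. Since $\cE(u)=\int fu\,dx$, it follows that
\begin{equation}\label{out}
\|u-v\|_A^2+\Bigl|\int fu\,dx-\cE_0(v)\Bigr|\le C\eta J(\Omega).
\end{equation}

The maximizer of (\ref{reg}) solves a linear system
\[
(\mathbb A_0+e^{-K}I)\,{\bf c}={\bf f}_0
\]
of order $(2K+1)^n$, with a positive semidefinite matrix $\mathbb A_0$. Each entry is a sum of polynomially many products of integrals $\int_0^1q(t)e^{i\omega t}dt$. Here $q$ is piecewise quadratic with at most three pieces, and $|\omega|\le CK|M|$. We evaluate these integrals in closed form if $|\omega|\ge1$, and by the Taylor series otherwise. This takes time polynomial in $K$, $\log(2+|M|)$ and the number of required bits.

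The matrix of the system has norm at most $e^{CK}(1+|M|)^2$, and its inverse has norm at most $e^K$. So $O(K+\log(2+|M|))$ correct bits of the entries determine $v$ with an energy error below $e^{-K}$. Exact Gaussian elimination solves the rounded system in polynomial time \cite[Section 3.3]{Sch}.

If $\cF$ is a trigonometric polynomial of degree at most $L$, the error bound is computed in the same way. The matrix $\cA^{-1}$ satisfies (\ref{loglip}). So $R_0(x)=(S_m\cA^{-1})(Mx)$ lies between $(1-\eta)A^{-1}$ and $(1+\eta)A^{-1}$. Define
\[
\cN(v,y)=\int_\Omega\Bigl(\frac{A_0\nabla v\cdot\nabla v+R_0y\cdot y}{1-\eta}-2\nabla v\cdot y+C_\Omega^2(\dv y+f)^2\Bigr)dx .
\]
By (\ref{maj}), $\|u-v\|_A^2\le2\cN(v,y)$ for every $y$. By (\ref{ystar}) and (\ref{out}), $\cN(v,y_*)\le C\eta J(\Omega)$. We minimize $\cN(v,y)$, plus $e^{-K}$ times the squared norm of the coefficient vector, over fluxes of degree at most $K$. This is again a linear system with explicit entries. By (\ref{coef}), its solution satisfies $\cN(v,y)\le C\eta J(\Omega)$.

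\subsection{QTT representation of the solution}

Sample $v$ on a uniform dyadic grid of any size, and order the binary digits of the coordinates either sequentially or level by level. The QTT ranks are the ranks of the unfolding matrices of the resulting tensor. An exponential has rank one \cite{Kh}. Each factor of $\chi$ is affine on all but at most two dyadic intervals of a given level, so its ranks are at most $4$. Ranks are subadditive under sums and submultiplicative under products. Hence the ranks of $v$ do not exceed $4^d(2K+1)^n$.

\begin{theorem}\label{thC}
Fix $n$ and $d$, let $\Omega=(0,1)^d$, and let the data satisfy (\ref{qp}) and (\ref{hyp}). The scheme above is deterministic and uses a number of bit operations polynomial in $L$, $1/\delta$ and $\log(2+|M|)$. It returns a function $v\in X_K$ and a number $\widetilde E$ such that
\[
\|u-v\|_A\le\delta J(\Omega)^{1/2},\qquad\Bigl|\int fu\,dx-\widetilde E\Bigr|\le\delta J(\Omega).
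\]
The QTT ranks of $v$ are at most $C(L/\delta)^p$, for every grid size and every $M$. If $\cF$ is given as a trigonometric polynomial of degree at most $L$, the scheme also returns a guaranteed upper bound for $\|u-v\|_A$ that does not exceed $\delta J(\Omega)^{1/2}$.
\end{theorem}

\begin{summary}
For coefficients $\exp(\beta S(Mx))$ on the cube, with a fixed nonconstant Lipschitz profile $S$ and the load $f=1$, a solution of certified relative energy accuracy $\delta$ can be computed at a cost polynomial in $|\log\kappa|$, $|\log\epsilon|$ and $1/\delta$, for arbitrary frequencies.
\end{summary}

\section{Piecewise periodic coefficients: a complexity barrier}

\subsection{Description of the problem class}

Piecewise periodic coefficients, and periodic media with defects, are also among the intended applications of \cite{KR15}. We show that they behave differently at high contrast.

Let $\Omega=(0,1)^3$, $f=1$ and $A=aI$. The cube is divided into a bounded number of axis-parallel boxes, which may be thin. In each box $a(x)=\cA_\nu(x/\epsilon)$, where $\cA_\nu$ is a function on $\T^3$ that satisfies (\ref{hyp}) and can be evaluated in polynomial time. The number $\epsilon$ and the vertices of the boxes are written in binary, and $L$ in unary. In this section $C$ and $c$ are absolute constants.

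The reduction uses the prime encoding of Minsky \cite{Min} and the undirected simulation of a deterministic computation \cite{LP}. Related hardness results for finite periodic graphs are due to Wanke \cite{Wa}.

\subsection{Construction of the medium}

Fix a language in PSPACE and an input. Take a deterministic Turing machine that decides the language in polynomial space. We may assume that it has a unique accepting configuration, which has no successor. Write configurations as words of a fixed length, with the state attached to the scanned letter. Each move replaces two adjacent letters.

Assign distinct primes of polynomial size to the pairs (position, letter), and encode a word by the product of its primes. All codes are at most $N$, where $\log N$ is polynomial in the input length. A move replaces a factor $b$ of the code by a factor $b'$, each of them a product of two primes. There are polynomially many such pairs $(b,b')$.

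Call the integers $bj$ and $b'j$ adjacent, for every pair $(b,b')$ and every $j\ge1$. An integer adjacent to the code of a configuration is the code of its successor or of a predecessor. Since the machine is deterministic, the connected component of the accepting code $j_{\rm acc}$ consists exactly of the configurations that lead to acceptance. Thus the initial code $j_{\rm in}$ is connected to $j_{\rm acc}$ if and only if the input is accepted.

Next we form a graph with vertices $(\lambda,z)$, where $z\in\{0,\dots,N\}^2$ and $\lambda$ is a label. There is one label $o$, and there are two labels $\lambda,\lambda'$ for each pair $(b,b')$. The edges are
\[
\begin{array}{ll}
(\lambda,z)\sim(\lambda,z+(-b,1)),\quad(\lambda',z)\sim(\lambda',z+(-b',1))&\text{if both ends exist},\\[2pt]
(o,z)\sim(\lambda,z),\quad(o,z)\sim(\lambda',z)&\text{if }z_2=0,\\[2pt]
(\lambda,z)\sim(\lambda',z)&\text{if }z_1=0.
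\end{array}
\]
The line with label $\lambda$ that starts at $(i,0)$ reaches the axis $z_1=0$ exactly when $i=bj$ for some $j$. It then continues with label $\lambda'$ to $(b'j,0)$. Otherwise it is a dead end. The same holds with the two labels exchanged. So $(o,(j_{\rm in},0))$ and $(o,(j_{\rm acc},0))$ are connected if and only if the input is accepted. Using polynomially many new labels, we subdivide the long edges into unit steps. Incomplete chains at the border add only dead ends.

Now we embed this graph in $\Omega$. Let $w$ be a small power of $\frac12$. Place $(N+1)^2$ cubic cells of side $\epsilon$, indexed by $z$, in one horizontal layer at height $w/2$, next to the vertical axis of $\Omega$. Divide each cell into $m^3$ voxels of side $h=\epsilon/m$.

A vertex $(\lambda,z)$ is represented by a vertical column of voxels, called a post, in the cell $z$. Each family of edges receives its own horizontal layer of voxels. In that layer, at most two wires per cell, made of voxels, join the required posts to each other or to fixed ports on the side faces of the cell. They pass around the other posts. We take for $m$ a power of two of polynomial size. It is chosen so large that posts and wires stay at distance at least $h$ from the top and bottom of the cell, and from all posts and wires they are not meant to touch.

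There are four kinds of cells, according to whether $z_1=0$ and whether $z_2=0$. They agree near their faces, and each kind fills a box. Let $Z$ be the union of all posts and wires. Choose for $\epsilon$ the largest power of $\frac12$ with
\[
\epsilon\le\frac{w^3}{8(N+1)^2m^2},
\]
and put $\Lambda=h^{-8}$. In the cells set
\[
a(x)=\Lambda^{(1-4\dist(x,Z)/h)_+}.
\]
Set $a=\Lambda$ in the core $[w,1-w]^3$ and in two leads, which are boxes of cross-section $h\times h$. One lead prolongs the post $(o,(j_{\rm in},0))$ up to the core. The other prolongs the post $(o,(j_{\rm acc},0))$ down to $\partial\Omega$. Elsewhere set $a=1$.

This coefficient belongs to our class with $L=Cm\log\Lambda$, and its description is produced in polynomial time.

\subsection{Estimates of the energy}

Suppose that the input is accepted, and let $v\in H^1_0(\Omega)$. A chain of at most $h^{-3}$ voxels, on which $a=\Lambda$, joins $\partial\Omega$ to the core. By the Poincar\'e inequality, the mean values of $v$ over two consecutive voxels differ by at most $Ch^{-1/2}\Lambda^{-1/2}\|v\|_A$. The mean over the voxel adjacent to $\partial\Omega$ obeys the same bound. Applying the Poincar\'e inequality also in the core, we get
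\[
\int_{\rm core}|v|\,dx\le Ch^{-7/2}\Lambda^{-1/2}\|v\|_A=Ch^{1/2}\|v\|_A.
\]
The rest of $\Omega$ is covered by six boundary slabs of thickness $w$. On each of them $\int|v|\,dx\le w^{3/2}\|v\|_A$. Since $h\le w^3$, formula (\ref{J}) gives
\begin{equation}\label{acc}
J(\Omega)\le Cw^3.
\end{equation}

Suppose now that the input is rejected. Let $Z_1$ be the union of the half-space above the layer of cells and the connected component of $\{a>1\}$ that contains the core. The other components, and the half-space below the layer, are at distance at least $h/2$ from $Z_1$. Put
\[
v_0=\min\{1,\dist(x,\partial\Omega)/w\},\qquad v_1=(1-4\dist(x,Z_1)/h)_+ .
\]
Let $\varrho=2(N+1)\epsilon$. Let $\zeta(x_1,x_2)$ equal one within distance $\varrho$ of the vertical axis and zero beyond distance $2\varrho$, with $0\le\zeta\le1$ and $|\nabla\zeta|\le1/\varrho$. Define $v=v_0+\zeta(v_1-v_0)$ for $x_3<w$, and $v=v_0$ for $x_3\ge w$.

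Then $v\in H^1_0(\Omega)$, $v\ge0$, and $v=1$ on the core. Moreover, $\nabla v=0$ almost everywhere on $\{a>1\}$. The gradient of $v_1$ is supported in the layer of thickness $\epsilon$ and is at most $4/h$. Hence
\[
\|v\|_A^2\le C\bigl(w^{-1}+w+\varrho^2\epsilon h^{-2}\bigr)\le C/w,
\]
and (\ref{J}) gives
\begin{equation}\label{rej}
J(\Omega)\ge cw.
\end{equation}
By fixing $w$ small enough, we make the ratio of the bounds (\ref{rej}) and (\ref{acc}) as large as we please. This proves the following.

\begin{theorem}\label{thH}
For the class of three-dimensional piecewise periodic coefficients described in Section 5.1, it is PSPACE-hard to approximate $J(\Omega)=\int_\Omega u\,dx$ within any fixed factor. In particular, unless ${\rm P}={\rm PSPACE}$, the complexity bound of Theorem \ref{thC} does not extend to this class, even for fixed $\delta$.
\end{theorem}

\end{document}
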